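# Hub Fluctuation Tests of Preferential Attachment against All Exchangeable Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network may owe its hubs to preferential attachment (PA) or to latent traits drawn independently for its vertices. We show that one unlabeled snapshot separates these explanations, whatever the kernel of the latent model. Our PA model has attachment weights linear in the in-degree and i.i.d. out-degrees with positive mean and an exponential moment. It includes the sequential Barabási–Albert model with any offset. The null consists of all inhomogeneous random graphs with i.i.d. types and their mixtures, with arbitrary $n$-dependent kernels. Under the null, suitable hub statistics behave as compound Poisson sums. Under PA their variance is strictly smaller, and the deficit repeats on order $\log n$ degree scales. This gives a test whose two error probabilities are at most $n^{-c}$. Under an explicit variance condition, which holds for fixed and for Poisson out-degrees, the largest degrees alone suffice. For Poisson out-degrees we also construct an inhomogeneous random graph with the same local limit, against which every test has total error at least $n^{-C}$.

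**Keywords:** Preferential attachment, inhomogeneous random graph, exchangeability, hubs, sub-Poissonian fluctuations.

## 1 Introduction

A heavily cited article may have been better than its contemporaries, or it may have gained an early lead that attracted further citations. The same two readings apply to prolific coauthors and to popular users of a forum. For count data, Feller (1943) observed that reinforcement and heterogeneity can produce identical distributions. A network records much more than counts. This paper asks whether that is enough to decide between the two readings when the network is seen only once.

Hui and Wang (2026) approach the question through the mean degree of the neighbors of a degree-$k$ vertex. It stabilizes under rank-one inhomogeneous random graphs (IRGs) and grows like $\log k$ under linear PA with positive offset. Their tests concern a specified null, so a rejection leaves open that a richer kernel explains the data. To exclude latent heterogeneity as such, one must exclude all kernels at once.

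Local limits cannot do this in general. We show that PA with Poisson out-degrees has the same local limit as an explicit IRG. The two models then agree in the limiting degree distribution, the limiting neighbor-degree profile at each fixed $k$, and every other fixed-radius frequency.

We look instead at the fluctuations of sums such as

$$
S(d)=\sum_v g(D_v/d)\qquad\text{and}\qquad S(d)=\sum_v g(D_v/d)\sum_{u\in\mathcal N(v)}h(D_u/d),
$$

where $d$ is a large degree and $g,h$ are smooth bump functions. If types are i.i.d., hubs form an approximately Poisson sample, whichever kernel is used. A kernel can match the mean of $S(d)$, but it cannot remove this sampling noise. For suitable $g$ and $h$, PA has less noise. One graph contains order $\log n$ degree scales, and they serve as replicates.

Several lines of work are related. Growing networks have long been approximated by models in which age is a hidden type (Boguñá and Pastor-Satorras 2003; Bollobás et al. 2007). Krioukov and Ostilli (2013) give conditions under which a growing model has an exact equilibrium formulation. The Pólya urn representation makes PA edges conditionally independent (Berger et al. 2014; Bloem-Reddy and Orbanz 2017; Sénizergues 2021; Garavaglia et al. 2022), but its latent variables are not an i.i.d. sample. Our result shows that this difference is observable.

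Fluctuations of PA degrees have been studied for moments and fixed-degree counts (Krapivsky and Redner 2002; Resnick and Samorodnitsky 2016) and for the earliest vertices (Peköz et al. 2017; Pittel 2018). Existing tests address a given graphon (Ouadah et al. 2020) or use a sequence of snapshots (Magner and Szpankowski 2019). We know of no earlier hub test that is valid over all kernels and consistent against PA. The principle that underdispersion rules out independent sampling is old. It appears in finite exchangeability (Diaconis and Freedman 1980) and in photon counting (Mandel 1979). We borrow the term *structure factor* from the study of density fluctuations (Torquato and Stillinger 2003).

We obtain four results, for PA with weights linear in the in-degree and i.i.d. out-degrees having positive mean and an exponential moment. First, we find the Gaussian fluctuations of the hub statistics. Second, we show that one of these statistics is always underdispersed. A degree statistic suffices under an explicit variance condition, and a hub-neighbor statistic covers all remaining cases. Third, we construct a test with polynomially small errors, uniformly over all IRGs with i.i.d. types. For fixed out-degree it uses only the largest degrees, so it does not exploit artifacts such as the minimum degree or the exact edge count. Fourth, we prove that for Poisson out-degrees no test has superpolynomially small error.

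Section 2 defines the models, Section 3 gives the fluctuation theory, and Section 4 presents the test and the main theorem. Section 5 concludes, and the appendix contains the proofs. We write $D_v$ for the degree of $v$, $\mathcal N(v)$ for its neighborhood, and $(x)_k=x(x+1)\cdots(x+k-1)$.

## 2 Random Graph Models

### 2.1 Inhomogeneous and exchangeable random graphs

Give the vertices of $[n]$ i.i.d. types $X_1,\dots,X_n$ in an arbitrary probability space. Given the types, join each pair $u,v$ independently with probability $W(X_u,X_v)$, where $W$ is symmetric, measurable and $[0,1]$-valued. The space, the type law and $W$ may all depend on $n$.

Let $\mathcal E_n$ be the set of all mixtures of such laws. By the Aldous–Hoover theorem (Aldous 1981), these are the $n$-vertex marginals of infinite exchangeable graphs, and this is what we mean by *exchangeable*. The class contains Chung–Lu models, degree-corrected block models and latent space models whenever their types are i.i.d. No rank, smoothness, sparsity or moment condition is imposed.

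### 2.2 Preferential attachment

Fix $a>0$ and a random variable $M$ with values in $\{0,1,2,\dots\}$. **We assume throughout that $\mu=\mathbb EM>0$ and that $\mathbb Ee^{\lambda M}<\infty$ for some $\lambda>0$.** Put

$$
\sigma^2=\operatorname{Var}M,\qquad s=\mu+a,\qquad \gamma=\mu/s,\qquad \chi=a/s=1-\gamma,\qquad \alpha=1/\gamma .
$$

Let $M_1,M_2,\dots$ be independent copies of $M$. Start from vertex 1 alone. Vertex $t\ge2$ sends $M_t$ edges, one at a time. Each edge chooses a target in $[t-1]$ with probability proportional to $a$ plus the target's current in-degree. At time $n$ we merge parallel edges and forget directions and labels. Call the resulting law $\mathbb P_n$.

This is the model of Price (1976). For $M\equiv m$ and $a=m+\delta$, every vertex but the first has weight equal to its total degree, counted with multiplicity, plus $\delta$. We then have the sequential version of the model of Barabási and Albert (1999), with any $m\ge1$ and $\delta>-m$.

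Let $L_t=a(t-1)+\sum_{l=2}^{t-1}M_l$ be the total weight that vertex $t$ finds on arrival. We use the following form of the representation of Berger et al. (2014).

**Lemma 2.1 (Pólya representation).** *Given the out-degrees, let $\psi_1=1$ and let $\psi_i\sim\mathrm{Beta}(a,L_i+M_i)$, $i\ge2$, be independent. Put $P_i=\prod_{i<l\le n}(1-\psi_l)$ and $\xi_i=\psi_iP_i$. Let each edge sent by $v$ choose its target $u<v$ independently with probability $\pi_{vu}=\xi_u/P_{v-1}$. The resulting multigraph has the PA law.*

## 3 Asymptotics of Hub Statistics

A *design* consists of a number $\rho>1$ and one of two choices of scores:

- *Degree design:* $Z_v(d)=g(D_v/d)$, with $g\in C_c^\infty(1,\rho)$.
- *Neighbor design:* $Z_v(d)=g(D_v/d)\sum_{u\in\mathcal N(v)}h(D_u/d)$, with $g,h\in C_c^\infty(1,\rho)$ having disjoint supports.

In both cases the functions are real, and we set

$$
S(d)=\sum_vZ_v(d),\qquad V(d)=\sum_vZ_v(d)^2 .
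$$

For a compound Poisson sum, the variance of $S$ equals the mean of $V$. We compare these two quantities under PA.

### 3.1 Gaussian fluctuations in PA

The number of vertices with degree of order $d$ is of order $N=nd^{-\alpha}$. Put $b=n^{\gamma\chi/200}$ and $N_j=n\rho^{-\alpha j}$. Write $X\prec y$, or $X=O_\prec(y)$, if for every $\beta>0$ there is $c>0$ such that $\mathbb P(|X|>n^\beta y)\le n^{-c}$ for large $n$, uniformly over the scales considered.

**Theorem 3.1 (Hub fluctuations).** *For every design there are constants $S_\star$, $V_\star$ and $\tau^2$, given in Section A.2, such that the following hold under $\mathbb P_n$.*

*(i) For $b\le N\le b^5$,*

$$
S(d)=NS_\star+O_\prec(\sqrt N),\qquad V(d)=NV_\star+O_\prec(\sqrt N).
$$

*Moreover $\max_v|Z_v(d)|\prec1$ and $\#\{v:D_v\ge d/2\}\prec N$.*

*(ii) Suppose $V_\star>0$. Let $J=\{j:b\le N_j\le b^2\}$ and $T_j^\star=(S(\rho^j)-N_jS_\star)/\sqrt{N_jV_\star}$. Each $T_j^\star$, $j\in J$, is asymptotically normal with mean zero and variance $\tau^2/V_\star$. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$,*

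$$
\mathbb P_n\Big(\frac1{|J|}\sum_{j\in J}\cos T_j^\star\le e^{-\tau^2/(2V_\star)}-\varepsilon\Big)\le n^{-c}.
$$

### 3.2 The variance deficit

Call a design *underdispersed* if $\tau^2<V_\star$. For degree designs the variance ratio has a closed form.

**Proposition 3.2 (Structure factor of the hub degrees).** *Let $z=\frac12+i\omega$ and $G(z)=\int_0^\infty g(u^{-\gamma})u^{z-1}\,du$. For a degree design with $g\ne0$,*

$$
\frac{\tau^2}{V_\star}=\frac{\int|G(z)|^2\Psi(\omega)\,d\omega}{\int|G(z)|^2\,d\omega},
$$

*where*

$$
\Psi(\omega)=1-\frac{|\Gamma(a+\alpha z)|^2}{\Gamma(a)\Gamma(a+\alpha)}\left\{1+\frac1\mu-\frac{\sigma^2}{\mu^2}\Big(1-\frac{\gamma\chi}{|z|^2}\Big)\right\}.
$$

*An underdispersed degree design exists if and only if*

$$
\sigma^2\Big(\frac{\mu-a}{\mu+a}\Big)^2<\mu(\mu+1).\tag{D}
$$

*If $\sigma^2\le\mu(\mu+1)$, every degree design with $g\neq0$ is underdispersed.*

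The last condition holds for fixed, Poisson and geometric out-degrees. For the Barabási–Albert tree, $\Psi(\omega)=1-|\Gamma(2+2i\omega)|^2$, whereas an i.i.d. power-law sample has $\Psi\equiv1$. When (D) fails, the edges between hubs still reveal a deficit.

**Proposition 3.3 (Hub neighbors).** *If $\mathbb P(M\ge2)>0$, an underdispersed neighbor design exists.*

### 3.3 The discriminating signature

If $\mathbb P(M\ge2)=0$, then $\sigma^2\le\mu$ and (D) holds. The two propositions therefore give an underdispersed design for **every** model of Section 2.2.

Informally, PA arrival times form a lattice, while i.i.d. ages would form a Poisson sample. Reinforcement multiplies the degree of each hub by a random factor of order one, which blurs the lattice without erasing it. Variable out-degrees add noise that may hide the effect in the degrees. In a suitable neighbor statistic, that noise is offset by the change it causes in the total attachment weight.

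## 4 Testing Procedures

### 4.1 The multiscale cosine test

Fix a design and $\varepsilon\in(0,1/3)$. Write $S_j=S(\rho^j)$ and $V_j=V(\rho^j)$. Two scales $l$ and $l+1$ are used for calibration. For $j>l+1$ put

$$
\hat S_j=S_l\Big(\frac{V_{l+1}}{V_l}\Big)^{j-l},\qquad \hat V_j=V_l\Big(\frac{V_{l+1}}{V_l}\Big)^{j-l},\qquad T_j=\frac{S_j-\hat S_j}{\hat V_j^{1/2}} .
$$

Let $I$ be a set of consecutive integers larger than $l+1$. Call $(l,I)$ *admissible* if:

- **(C1)** $|I|\ge\varepsilon\log n$, $\rho^l\ge n^\varepsilon$, $\rho^{\max I}\le n$, and at most $\rho^{l/30}$ vertices have degree at least $\rho^l/2$;
- **(C2)** $0<V_{l+1}\le V_l$;
- **(C3)** for all $j\in I$, $\hat V_j\ge n^\varepsilon$, $V_j\ge(1-1/\log n)\hat V_j$ and $\max_v|Z_v(\rho^j)|\le n^{\varepsilon/4}$.

The test rejects exchangeability if some admissible pair satisfies

$$
\frac1{|I|}\sum_{j\in I}\cos T_j\ \ge\ e^{-1/2}+\varepsilon .
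$$

The constant $e^{-1/2}$ is the mean cosine of a standard normal variable, and a shift can only lower that mean. Thus the test rejects when the hubs follow the extrapolated power law more closely than independent sampling permits. It examines only the $O(n^{1/30})$ vertices of largest degree.

### 4.2 Size control and consistency

**Theorem 4.1 (Size and power).**

*(i) For every design and every $\varepsilon\in(0,1/3)$, and all large $n$,*

$$
\sup_{\mathbb Q\in\mathcal E_n}\mathbb Q(\text{reject})\le n^{-\varepsilon^3/3}.
$$

*(ii) If the design is underdispersed for $(a,M)$ and $\varepsilon$ is small enough, then $\mathbb P_n(\text{accept})\le n^{-c}$ for some $c>0$ and all large $n$.*

Define the minimax risk over tests based on the unlabeled graph by

$$
\mathcal R_n=\inf_{\text{tests}}\Big\{\sup_{\mathbb Q\in\mathcal E_n}\mathbb Q(\text{reject})+\mathbb P_n(\text{accept})\Big\}.
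$$

**Theorem 4.2 (Main theorem).** *Let $a>0$, and let $M$ have positive mean and an exponential moment.*

*(i) There is $c>0$ such that $\mathcal R_n\le n^{-c}$ for large $n$. In particular, $\mathbb P_n$ is at total variation distance at least $1-n^{-c}$ from every law in $\mathcal E_n$.*

*(ii) Under (D), and hence whenever the out-degree is fixed, such a bound is attained by a function of the $O(n^{1/30})$ largest degrees.*

*(iii) There is a single sequence of tests, not depending on $(a,M)$, whose size over $\mathcal E_n$ tends to zero and whose power tends to one against every such model. There is a single sequence based on degrees alone that does the same for all models satisfying (D).*

### 4.3 Limits of detection

Let $M$ be Poisson. Give each vertex a type $(U,Y)$, with $U$ uniform on $(0,1)$ and $Y\sim\mathrm{Gamma}(a,1)$ independent. Define the symmetric kernel

$$
\kappa\big((u,y),(u',y')\big)=\gamma\,y\,u^{-\gamma}(u')^{-\chi}\qquad(u<u'),
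$$

and let $\mathbb Q_n\in\mathcal E_n$ be the IRG with $W=1-e^{-\kappa/n}$.

**Theorem 4.3 (Lower bound).** *If $M$ is Poisson, then $\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)=O(\log n)$ as laws of unlabeled graphs. Hence there are $c,C>0$ such that, for large $n$,*

$$
n^{-C}\le\mathcal R_n\le n^{-c}.
$$

*The two graphs can be coupled so that they differ in $o(n)$ edges in expectation, and they have the same local limit.*

## 5 Conclusion

For the linear PA models of Section 2.2, no choice of i.i.d. latent types and kernel reproduces even one large snapshot. The evidence lies in the regularity of the hubs. With Poisson out-degrees it is absent from the local limit, and it accumulates only logarithmically in $n$.

The results are asymptotic. The exponents are small and unoptimized, and we make no claim about performance at practical sample sizes. The null requires i.i.d. types up to mixing, so it excludes deterministic weight sequences. We have not treated heavy-tailed out-degrees, nonlinear attachment, or total-degree attachment with random out-degrees. For $m\ge2$ we have also not treated sampling of targets without replacement, the convention of Hui and Wang (2026). Condition (D) is sharp for our degree designs, and it remains open whether it is necessary for all tests based on the largest degrees.

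## Appendix A. Proofs

We write $\tilde O(y)$ for a quantity bounded by $y(\log n)^C$. For random quantities, unless a norm is specified, such bounds hold uniformly in the indices outside an event of probability $O(n^{-A})$ for every $A$. A bound of this kind, or an $L^1$ or $L^2$ bound of the same order, implies $\prec$. Union bounds over $O(\log n)$ scales are therefore harmless. The inequalities of Bernstein, Hoeffding, Efron–Stein and Marton, and Gaussian concentration, can be found in Boucheron et al. (2013).

### A.1 Latent strengths

**Proof of Lemma 2.1.** Fix the out-degrees and a sequence of targets, with in-degrees $D_i^-$. Its PA probability is

$$
\prod_i(a)_{D_i^-}\Big/\prod_{t\ge2}(L_t)_{M_t}.\tag{1}
$$

Let $c_i$ count the edges from vertices after $i$ to vertices before $i$. In the mixture, the probability is

$$
\prod_{i=2}^n\mathbb E\,\psi_i^{D_i^-}(1-\psi_i)^{c_i}=\prod_{i=2}^n\frac{(a)_{D_i^-}(L_i+M_i)_{c_i}}{(L_{i+1})_{D_i^-+c_i}} .
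$$

Since $M_i+c_i=D^-_{i-1}+c_{i-1}$, we have $(L_i+M_i)_{c_i}=(L_i)_{D^-_{i-1}+c_{i-1}}/(L_i)_{M_i}$. As $L_2=a$ and $c_1=c_n=D_n^-=0$, the product telescopes to (1). ∎

**Lemma A.1.** *The representation can be constructed together with i.i.d. $\mathrm{Gamma}(a,1)$ variables $Y_i$, independent of the out-degrees, so that the following holds. Put*

$$
p_i=-\frac1{si}\sum_{l\le i}(M_l-\mu),\qquad q_i=-\frac1s\sum_{i<l\le n}\frac{Y_l-a}{l}+\frac\chi s\sum_{l\le n}\frac{M_l-\mu}{i\vee l}.
$$

*Then $p_i,q_i=\tilde O(i^{-1/2})$, and there is a deterministic $i_0=\tilde O(1)$ such that, for $i_0\le i\le n$,*

$$
\psi_i=\frac{Y_i}{si}e^{p_i+\tilde O(1/i)},\qquad P_i=(i/n)^\chi e^{q_i+\tilde O(1/i+n^{-1/2})}.
$$

**Proof.** Write $r=L_i+M_i$, and take $i$ large enough that $r+a-1>0$. The variable $E_i=-\log(1-\psi_i)$ has density proportional to $(1-e^{-y})^{a-1}e^{-ry}$. Its ratios to the Gamma densities with shape $a$ and rates $r$ and $r+a-1$ are proportional to $((1-e^{-y})/y)^{a-1}$ and $((e^y-1)/y)^{a-1}$. These are monotone in opposite directions. Under the quantile coupling, $E_i$ therefore lies between $Y_i/r$ and $Y_i/(r+a-1)$.

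Let $B_i=\sum_{l\le i}(M_l-\mu)$. Bernstein's inequality gives $M_i,Y_i=\tilde O(1)$, $B_i=\tilde O(\sqrt i)$, and the bounds on $p_i,q_i$. Thus $E_i=Y_i/(si+B_i+\tilde O(1))$, which yields the formula for $\psi_i$ and

$$
E_l=\frac{Y_l}{sl}-\frac{Y_lB_l}{s^2l^2}+\tilde O(l^{-2}).
$$

Sum this over $i<l\le n$ to obtain $-\log P_i$. Bernstein's inequality, given the out-degrees, shows that $\sum_{l>i}(Y_l-a)B_l/l^2=\tilde O(1/i)$. Exchanging sums gives

$$
\sum_{i<l\le n}\frac{B_l}{l^2}=\sum_{l\le n}\frac{M_l-\mu}{i\vee l}+\tilde O(1/i+n^{-1/2}).
$$

The formula for $P_i$ follows. ∎

Enlarge $i_0$ so that the exponents in the lemma are at most $1/2$ in absolute value. Let $\mathcal F$ be generated by the variables $\omega_i=(Y_i,M_i)$. Given $\mathcal F$, the targets of the edges are independent. Fix a scale with $b\le N\le b^5$, so that $d=(n/N)^\gamma$, and put

$$
t_i=i/N,\qquad x_i=sn^\chi N^\gamma\xi_i,\qquad x_i^0=Y_it_i^{-\gamma},\qquad \eta_i=p_i+q_i .
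$$

For $i,v>i_0$ and all $u<v$, Lemma A.1 gives

$$
x_i=x_i^0e^{\eta_i+\tilde O(1/i+n^{-1/2})},\qquad \pi_{vu}=\frac{x_u}{sN}\,t_v^{-\chi}e^{-q_v+\tilde O(1/v+n^{-1/2})}.\tag{2}
$$

Choose a deterministic $N'=\tilde O(N)$ so that, outside a negligible event, $x_i,x_i^0<1/4$ for all $i>N'$. We will often use

$$
\frac1N\sum_{v\le N'}t_v^{-\chi}=\tilde O(1),\qquad \frac1{N^2}\sum_{u<v\le N'}t_v^{-2\chi}=\tilde O(1).\tag{3}
$$

**Lemma A.2.** *For fixed $R$ and all $i\le n$, $\ \min(D_i/d,R)=\min(x_i,R)+\tilde O(N^{-10})$.*

**Proof.** Up to $\tilde O(1)$, the degree $D_i$ is the number of vertices $v>k:=i\vee i_0$ that link to $i$. Given $\mathcal F$, these events are independent. Their probabilities lie between $M_v\pi_{vi}-(M_v\pi_{vi})^2$ and $M_v\pi_{vi}$.

Suppose $x_i\le2R$. By (2), Bernstein's inequality and $\mu/\gamma=s$,

$$
\sum_{v>k}M_v\pi_{vi}=x_id\,\big\{1-(k/n)^\gamma+\tilde O(n^{-\gamma}+n^{-1/2})\big\},\qquad \sum_{v>k}(M_v\pi_{vi})^2=\tilde O(1+d^2/n).
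$$

Also $x_i(k/n)^\gamma=\tilde O(1/d)$, and the count is within $\tilde O(\sqrt d)$ of its conditional mean. Since $n^{\gamma/2}\le d\le n^\gamma$, we get $D_i/d=x_i+\tilde O(n^{-\gamma\chi/4})$. Finally $n^{-\gamma\chi/4}\le N^{-10}$.

If $x_i>2R$, the count stochastically dominates the one obtained by replacing $x_i$ with $2R$ in (2). The same estimates then give $D_i/d\geq R$. ∎

### A.2 Proof of Theorem 3.1

**The limiting constants.** Let $Y\sim\mathrm{Gamma}(a,1)$ be independent of $M$, and put $X_t=Yt^{-\gamma}$. For $F\in C_c^\infty(0,\infty)$ define

$$
\mathcal OF(t)=\frac{t^{-\chi}}s\int_0^t\mathbb E[X_uF(X_u)]\,du,\qquad \mathcal IF(t)=\gamma\int_t^\infty u^{-\chi}\,\mathbb EF(X_u)\,du .
$$

These describe the outgoing and incoming edges of a vertex born at time $tN$. Below, $x=X_t$ and all integrals are over $t>0$.

For a degree design, set $\phi=g(x)$, $S_\star=\int\mathbb E\phi$, $V_\star=\int\mathbb E\phi^2$ and $w_\star=0$. For a neighbor design, set $\phi=\phi_1+\phi_2$, where

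$$
\phi_1=g(x)\{M\,\mathcal Oh+x\,\mathcal Ih\},\qquad \phi_2=h(x)\{M\,\mathcal Og+x\,\mathcal Ig\}.
$$

With $\Delta F=\mathcal O(F^2)-(\mathcal OF)^2$, its constants are

$$
S_\star=\int\mathbb E\phi_1,\qquad V_\star=\int\mathbb E\big[\phi_1^2+g(x)^2\{\mu\,\Delta h+x\,\mathcal I(h^2)\}\big],\qquad w_\star=\mu\int\mathbb E\big[g(x)^2\Delta h+h(x)^2\Delta g\big].
$$

In both cases define three functions of $t$:

$$
e=\mathbb E\phi,\qquad r=\mathbb E[x\,\partial_x\phi]=\mathbb E[(Y-a)\phi],\qquad o=\mu\,\mathbb E[\partial_M\phi].
$$

The two expressions for $r$ agree by integration by parts against the Gamma density. Let $\mathcal HF(t)=t^{-1}\int_0^tF(u)\,du$ and $\mathcal H^*F(t)=\int_t^\infty F(u)\,du/u$, and put

$$
A=-\frac1s\mathcal H(r-o),\qquad B=-\frac1s\mathcal H^*r+\frac\chi s(\mathcal H+\mathcal H^*)(r-o).\tag{4}
$$

Finally,

$$
\Xi(t;Y,M)=\phi-e(t)+A(t)(Y-a)+B(t)(M-\mu),\qquad \tau^2=\int\operatorname{Var}\Xi(t)\,dt+w_\star .
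$$

The function $\phi$ is bounded by $C(1+M)$ and vanishes unless $X_t>1$. Hence $e,r,o$ are bounded and decay faster than any power. It follows that

$$
\|\Xi(t)\|_3\le C\min(t^{-1/4},t^{-3/4}).\tag{5}
$$

**Step 1: from degrees to strengths.** By Lemma A.2, every vertex of degree at least $d/2$ lies in $[N']$. Only vertices with $1/4\le x_i\le2\rho$ enter $S$ and $V$. By (2) and (3), each of these has $\tilde O(1)$ edges to $[N']$. This proves the last two claims of (i). It also shows that replacing $D_i/d$ by $x_i$ changes $S$ and $V$ by $\tilde O(1)$.

By (3), the conditional expected number of parallel pairs of edges among these vertices is $\tilde O(1)$. At a cost $O_\prec(1)$, we may thus count edges with multiplicity and discard those sent by vertices $v\le i_0$.

**Step 2: linearization.** We claim that

$$
S(d)=NS_\star+\sum_{i\le n}\Xi(t_i;\omega_i)+R+O_\prec(1).\tag{6}
$$

Here $R=0$ for a degree design. For a neighbor design, put $f(x,x')=g(x)h(x')+h(x)g(x')$. After Step 1, $S$ is the sum of $f(x_v,x_u)$ over edges $v\to u$, and $R$ is this sum minus its conditional mean given $\mathcal F$.

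Consider a neighbor design, and let $k(x,x')=x'f(x,x')/s$. By (2), the conditional mean is

$$
\frac1N\sum_{i_0<v\le N'}\sum_{u<v}M_vt_v^{-\chi}e^{-q_v+\tilde O(1/v)}k(x_v,x_u).
$$

The function $k$ has bounded derivatives in the logarithmic coordinates, which we denote by $\partial_1,\partial_2$. Taylor's formula gives $U+U'+\tilde O(1)$, where

$$
U=\frac1N\sum_{u<v\le N'}M_vt_v^{-\chi}k(x_v^0,x_u^0),\qquad U'=\frac1N\sum_{u<v\le N'}M_vt_v^{-\chi}\big(\eta_v\partial_1k+\eta_u\partial_2k-q_vk\big)(x_v^0,x_u^0).
$$

Indeed, the error for a pair is $N^{-1}t_v^{-\chi}\tilde O(1/u)$, and these errors sum to $\tilde O(1)$ by (3). The same bound holds trivially when $u\le i_0$.

In the Hoeffding decomposition of $U$, the degenerate part has variance $\tilde O(1)$ by (3). We may therefore replace $U$ by its mean plus its linear part.

The term $U'$ is the sum of two expressions $\sum_{l\le n}\zeta_lC_l$, with $\zeta_l=Y_l-a$ and with $\zeta_l=M_l-\mu$. Each $C_l$ is a sum of functions of pairs $(\omega_u,\omega_v)$ with $u,v\le N'$. The coefficient of $\zeta_l$ in $p_i$ or $q_i$ is $O(1/(i\vee l))$. Resampling $\omega_i$, for $i\le N'$, therefore changes $C_l$ in $L^2$ by at most

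$$
\frac CN\,t_i^{-\chi}\sum_{u<i}\frac1{u\vee l}+\frac CN\sum_{i<v\le N'}\frac{t_v^{-\chi}}{i\vee l}=\tilde O\Big(\frac1{i\vee l}\Big).
$$

Let $C_l'$ be $C_l$ with $\omega_l$ integrated out. The last bound and the Efron–Stein inequality give

$$
\sum_l\mathbb E|\zeta_l(C_l-C_l')|=\tilde O(1),\qquad \sum_l\operatorname{Var}C_l'=\tilde O\Big(\sum_l\sum_{i\le N'}(i\vee l)^{-2}\Big)=\tilde O(1).
$$

The variable $\zeta_l(C_l'-\mathbb EC_l)$ is a sum of Hoeffding components indexed by sets of size at most three that contain $l$. Each set arises for at most three values of $l$, so

$$
\mathbb E\Big(\sum_l\zeta_l(C_l'-\mathbb EC_l)\Big)^2\le3\sum_l\mathbb E\zeta_l^2\,\operatorname{Var}C_l'=\tilde O(1).
$$

Thus each $C_l$ may be replaced by its mean.

It remains to replace sums by integrals. The functions $t\mapsto\mathbb EF(X_t)$, and also $e,r,o$, are bounded, have derivative $O(1/t)$, and decay rapidly. The replacement therefore changes $\mathbb EU$ by $\tilde O(1)$, and changes the centered term attached to $\omega_l$ by $\tilde O(1/l)$ in $L^2$. The latter errors are independent and have total variance $\tilde O(1)$.

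We obtain $NS_\star+\sum_i\{\phi(t_i;\omega_i)-e(t_i)\}$ from $U$. From $U'$ we obtain

$$
\sum_i\{r(t_i)\eta_i-o(t_i)q_i\}=\sum_i\{r(t_i)p_i+(r-o)(t_i)q_i\}.
$$

Insert the definitions of $p_i,q_i$ and use $\int F(u)\,du/(t\vee u)=(\mathcal H+\mathcal H^*)F(t)$. The coefficients of $Y_l-a$ and $M_l-\mu$ become $A(t_l)$ and $B(t_l)$, which proves (6).

For a degree design, Taylor's formula gives $\sum_vg(x_v^0)+\sum_v\eta_vx_v^0g'(x_v^0)+\tilde O(1)$. The treatment of $U'$ applies with single sums, because resampling $\omega_i$ again changes $C_l$ by $O(1/(i\vee l))$.

**Step 3: quadratic terms.** We show that

$$
V(d)=NV_\star+O_\prec(\sqrt N),\qquad \operatorname{Var}(R\mid\mathcal F)=Nw_\star+O_\prec(\sqrt N).\tag{7}
$$

For a degree design, $g(x_v)^2=g(x_v^0)^2+\tilde O(v^{-1/2})$, and the claim follows from Chebyshev's inequality.

For a neighbor design, $V$ depends on the targets of $\tilde O(N)$ edges. Resampling one target changes $V$ by $\tilde O(1)$ in conditional $L^2$. By Efron–Stein, $V-\mathbb E[V\mid\mathcal F]\prec\sqrt N$.

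Given $\mathcal F$, the sum $\sum_{u\sim v}h(x_u)$ has one independent term for each edge sent by $v$ or by a later vertex. For $F\in\{h,h^2,g,g^2\}$, $i_0<v\le N'$ and $x_v\le2\rho$, (2) and Bernstein's inequality give

$$
\sum_{u<v}\pi_{vu}F(x_u)=\mathcal OF(t_v)+\tilde O(v^{-1/2}),\qquad \sum_{u>v}M_u\pi_{uv}F(x_u)=x_v\,\mathcal IF(t_v)+\tilde O(v^{-1/2}).
$$

In addition, $\sum_{v<u\le N'}M_u\pi_{uv}^2=\tilde O(1/v)$. Hence $\mathbb E[Z_v^2\mid\mathcal F]$ is within $\tilde O(v^{-1/2})$ of

$$
\phi_1^2+g(x)^2\{M\Delta h+x\,\mathcal I(h^2)\}
$$

evaluated at $(t_v,\omega_v)$. Likewise, the edges sent by $v$ contribute $M\{g(x)^2\Delta h+h(x)^2\Delta g\}+\tilde O(v^{-1/2})$ to $\operatorname{Var}(R\mid\mathcal F)$. The main terms are independent over $v$, and Chebyshev's inequality gives (7). Together, (5)–(7) prove part (i).

**Step 4: many scales.** Let $\Sigma$ be $(w_\star/V_\star)\,\mathrm{Id}$ plus the covariance matrix of

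$$
\Big((N_jV_\star)^{-1/2}\sum_{i\le n}\Xi(i/N_j;\omega_i)\Big)_{j\in J}.
$$

By (5), $\Sigma_{jj}\to\tau^2/V_\star$ uniformly and $|\Sigma_{jj'}|\le C\rho^{-\alpha|j-j'|/8}$. Thus the operator norm of $\Sigma$ is bounded.

An edge sent by $v$ contributes to $R$ at scale $\rho^j$ only if the strength $x_v$ at that scale lies in $(1,\rho)$. This happens for at most one $j$. Given $\mathcal F$, the terms $R$ for different $j$ are therefore independent sums of bounded centered variables.

For independent centered variables $X_i$, the characteristic function of their sum at 1 differs from the Gaussian one by at most $C\sum\mathbb E|X_i|^3$. Apply this first to the terms $R$ given $\mathcal F$, using (7), and then to the terms $\Xi$, using (5). With (6), this yields $c>0$ such that, for all $\theta\in\mathbb R^J$,

$$
\big|\mathbb Ee^{i\langle\theta,T^\star\rangle}-e^{-\theta^\top\Sigma\theta/2}\big|\le(1+\|\theta\|_1)^3n^{-c}.\tag{8}
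$$

Asymptotic normality follows.

Let $Q=\sum_j\cos T_j^\star$, and let $Q_0$ be the same function of an $N(0,\Sigma)$ vector. Then $\mathbb EQ_0=|J|(e^{-\tau^2/(2V_\star)}+o(1))$. The function is $\sqrt{|J|}$-Lipschitz, so Gaussian concentration gives $\mathbb Ee^{-\lambda(Q_0-\mathbb EQ_0)}\le e^{C\lambda^2|J|}$.

The power $Q^k$ is a combination of exponentials $e^{i\langle\theta,T^\star\rangle}$ with $\|\theta\|_1\le k$ and total coefficient mass $|J|^k$. Since $(1+k)^3\le8\cdot2^k$, expanding the exponential and using (8) gives

$$
|\mathbb Ee^{-\lambda Q}-\mathbb Ee^{-\lambda Q_0}|\le8n^{-c}e^{2\lambda|J|}.
$$

By Markov's inequality,

$$
\mathbb P(Q\le\mathbb EQ_0-\varepsilon|J|/2)\le e^{-\lambda\varepsilon|J|/2+C\lambda^2|J|}+8n^{-c}e^{3\lambda|J|}.
$$

Since $|J|\asymp\log n$, both terms are polynomially small for a small fixed $\lambda>0$. ∎

### A.3 Proofs for Section 3.2

We have $\operatorname{Cov}(\phi,Y)=r$ and $\operatorname{Cov}(\phi,M)=\sigma^2o/\mu$. Therefore $\int\operatorname{Var}\Xi=\int\mathbb E\phi^2+\mathcal Q(e,r,o)$, where

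$$
\mathcal Q(e,r,o)=\int\Big\{-e^2+2Ar+aA^2+\frac{2\sigma^2}\mu Bo+\sigma^2B^2\Big\}\,dt .
$$

By Hardy's inequality, $\mathcal Q$ is a continuous quadratic form on $L^2(0,\infty)^3$.

**Proof of Proposition 3.2.** Here $\tau^2-V_\star=\mathcal Q(e,r,0)$ and $r=-\alpha te'$. Use the Mellin transform $\hat F(z)=\int F(t)t^{z-1}dt$ on the line $z=\frac12+i\omega$, where $1-z=\bar z$. The operators $\mathcal H$ and $\mathcal H^*$ act as multiplication by $1/\bar z$ and $1/z$. Hence

$$
\hat r=\alpha z\,\hat e,\qquad \hat A=-\frac z{\mu\bar z}\,\hat e,\qquad \hat B=\frac{z-\gamma}{\mu\bar z}\,\hat e .
$$

Since $|z-\gamma|^2=|z|^2-\gamma\chi$, Plancherel's theorem gives

$$
\mathcal Q=\frac1{2\pi}\int|\hat e|^2\Big\{-1-\frac\alpha\mu+\frac a{\mu^2}+\frac{\sigma^2}{\mu^2}\Big(1-\frac{\gamma\chi}{|z|^2}\Big)\Big\}\,d\omega .
$$

Note that $\alpha/\mu-a/\mu^2=1/\mu$. The substitution $t=Y^\alpha u$ shows that

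$$
\hat e(z)=\mathbb EY^{\alpha z}\,G(z),\qquad V_\star=\mathbb EY^\alpha\,\frac1{2\pi}\int|G|^2d\omega .
$$

With $\mathbb EY^p=\Gamma(a+p)/\Gamma(a)$, this proves the formula.

The braces in $\Psi$ are largest at $\omega=0$, where $1-4\gamma\chi=(\mu-a)^2/(\mu+a)^2$. They are positive there exactly under (D), and positive everywhere if $\sigma^2\le\mu(\mu+1)$.

Under (D), take a real $L^2$ function whose Mellin transform is supported near $\omega=0$, and approximate it by smooth compactly supported functions. This gives a ratio below one, since $\Psi$ is bounded. A dilation of $g$ leaves $|G|$ unchanged up to a constant and moves the support into some $(1,\rho)$. If (D) fails, then $\Psi\ge1$ everywhere. ∎

**Proof of Proposition 3.3.** We have $\phi_1\phi_2=0$. By Fubini's theorem,

$$
\int\mathbb E[g(x)^2x]\,\mathcal I(h^2)=\mu\int\mathbb E[h(x)^2]\,\mathcal O(g^2).
$$

Consequently

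$$
\tau^2-V_\star=\mathcal Q(e,r,o)+\int\mathbb E\phi_2^2-\mu\int\mathbb E[h(x)^2](\mathcal Og)^2\ \le\ \mathcal Q(e,r,o)+\int\mathbb E\phi_2^2.\tag{9}
$$

Choose a nonzero $g\in C_c^\infty(1,2)$ satisfying the finitely many linear conditions

$$
\int g(x)x^{-2}dx=0,\qquad \int g(x)x^{a-1+j}dx=0\quad(0\le j\le\lceil\alpha\rceil).
$$

The density of $X_t$ is $t^{a\gamma}x^{a-1}e^{-xt^\gamma}/\Gamma(a)$. Expanding the exponential shows that the expectations of $g(X_t)$, $X_tg(X_t)$, $Yg(X_t)$ and $YX_tg(X_t)$ are all $O(t)$. The first condition on $g$ says that $\mathcal Ig(0)=0$. Hence $\mathcal Og$ and $\mathcal Ig$ are also $O(t)$.

Fix a nonzero $h_0\ge0$ in $C_c^\infty(1,2)$. Take $h=h_0(\cdot/K)$ and $\rho=2K$, and let $K\to\infty$. By scaling,

$$
\mathcal Oh(t)=\varepsilon_K\,t^{-\chi}\vartheta(K^\alpha t),\qquad \mathcal Ih(t)=K^{-1}\,\mathcal Ih_0(K^\alpha t),
$$

where $\varepsilon_K=c_0K^{1-\alpha}$ with $c_0>0$, and $\vartheta$ increases from 0 to 1.

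We now bound the three parts of $\phi$. First,

$$
\int\mathbb E\phi_2^2\le CK^2\int t^2\,\mathbb P(X_t\ge K)\,dt=O(K^{2-3\alpha})=o(\varepsilon_K^2).
$$

The same bound holds for the squared $L^2$ norms of the contributions of $\phi_2$ to $e,r,o$. Second, the term $g(x)x\,\mathcal Ih$ contributes $O(t)\,\mathcal Ih(t)$ to $e$ and $r$, which has squared norm $O(K^{-2-3\alpha})=o(\varepsilon_K^2)$. Third, dominated convergence applies to the term $g(x)M\,\mathcal Oh$. Altogether $\varepsilon_K^{-1}(e,r,o)\to(e_0,r_0,e_0)$ in $L^2$, where

$$
e_0=\mu t^{-\chi}\,\mathbb Eg(X_t),\qquad r_0=-\alpha(te_0'+\chi e_0).
$$

For this triple $r_0-e_0=-\alpha(te_0)'$. Thus

$$
\mathcal H(r_0-e_0)=-\alpha e_0,\qquad \mathcal H^*(r_0-e_0)=\alpha e_0-\alpha\mathcal H^*e_0,\qquad \mathcal H^*r_0=\alpha e_0-\alpha\chi\mathcal H^*e_0 .
$$

Formula (4) now gives $A=e_0/\mu$ and $B=-e_0/\mu$. Integration by parts gives $\int e_0r_0=\alpha(\frac12-\chi)\int e_0^2$. Therefore

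$$
\mathcal Q(e_0,r_0,e_0)=\Big\{-1+\frac{\mu-a}{\mu^2}+\frac a{\mu^2}-\frac{2\sigma^2}{\mu^2}+\frac{\sigma^2}{\mu^2}\Big\}\int e_0^2=-\frac{\mathbb E[M(M-1)]}{\mu^2}\int e_0^2 .
$$

By uniqueness of Laplace transforms, $e_0\ne0$. If $\mathbb P(M\ge2)>0$, the right side of (9) is thus negative for large $K$. ∎

### A.4 Proofs for Section 4.2

**Proof of Theorem 4.1(i).** By linearity it suffices to treat one IRG. There are $O(\log^3n)$ pairs $(l,I)$ satisfying the deterministic parts of (C1), so we fix one. All estimates below are uniform in the kernel.

*Replacing degrees by latent means.* Let $\Lambda_v=\mathbb E[D_v\mid X_v]$. Given $X_v$, the degree $D_v$ is binomial. Outside an event of superpolynomially small probability,

$$
|D_v-\Lambda_v|\le\sqrt{\Lambda_v}\log n+\log^2n\quad\text{for all }v .
$$

Put $H=\rho^{l/30}$, so that $n^{\varepsilon/30}\le H\le n^{1/30}$. Let $\mathcal V=\{v:\Lambda_v\ge\frac34\rho^l\}$. This set contains every vertex of degree above $\rho^l$, and (C1) forces $|\mathcal V|\le H$. On $\mathcal V$ we have $D_v/\Lambda_v=1+O(H^{-14})$.

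Use a superscript $\circ$ for statistics computed with $\Lambda_v$ in place of $D_v$. The functions $g,h$ are Lipschitz in $\log x$. For an admissible pair and $j\ge l$,

$$
|Z_v-Z_v^\circ|=O(H^{-13}),\qquad |S_j|=O(H^2),\qquad |S_j-S_j^\circ|+|V_j-V_j^\circ|=O(H^{-11}).
$$

By (C2) and (C3), $V_l\ge V_{l+1}\ge\hat V_j\ge1$ for $j\in I$. Hence $\hat V_j^\circ/\hat V_j=1+O(H^{-11}\log n)$ and $T_j^\circ-T_j=O(H^{-9}\log n)$. Rejection through $(l,I)$ therefore implies the event $\mathcal A$ that

$$
\hat V_j^\circ\ge\tfrac12n^\varepsilon,\qquad V_j^\circ\ge\Big(1-\frac2{\log n}\Big)\hat V_j^\circ,\qquad \max_v|Z_v^\circ(\rho^j)|\le2n^{\varepsilon/4}\qquad(j\in I),
$$

and that the average of $\cos T_j^\circ$ over $I$ is at least $e^{-1/2}+\varepsilon-o(1)$.

*Poisson approximation.* Let $p=\mathbb P(1\in\mathcal V)$. If $np>2H$, then $\mathbb P(|\mathcal V|\le H)\le e^{-H/4}$ and we are done. Otherwise we may replace the types in $\mathcal V$ by a Poisson process, at a total variation cost of at most $np^2\le4n^{-14/15}$.

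The statistics with index $j$ depend only on the types with $\Lambda\in(\rho^j,\rho^{j+1})$ and on the edges among them. These blocks are now independent. Condition on blocks $l$ and $l+1$, which fixes $\hat S_j^\circ$ and $\hat V_j^\circ$. For a neighbor design, also condition on the types with $\Lambda/\rho^j\in\operatorname{supp}h$, for each $j\in I$.

The vertices with $\Lambda/\rho^j\in\operatorname{supp}g$ still form a Poisson process, and their edges to the conditioned vertices are independent marks. Thus the nonzero scores $Z_v^\circ(\rho^j)$ form Poisson processes on $\mathbb R$, independent over $j\in I$. Delete the scores exceeding $2n^{\varepsilon/4}$ in absolute value, which changes nothing on $\mathcal A$. Let $\nu_j$ be the remaining intensity, and put $w_j=\int z^2\,\nu_j(dz)$.

*The two cases.* We may assume $\hat V_j^\circ\ge n^\varepsilon/2$ for all $j\in I$. Suppose first that $w_j<(1-3/\log n)\hat V_j^\circ$ for some $j$. The variable $V_j^\circ$ has mean $w_j$ and variance at most $4n^{\varepsilon/2}w_j$. By Chebyshev's inequality, $\mathcal A$ has conditional probability at most $8n^{-\varepsilon/2}\log^2n$.

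Otherwise, the compound Poisson formula gives, for every $j\in I$,

$$
\mathbb E\cos T_j^\circ\le\big|\mathbb Ee^{iT_j^\circ}\big|=\exp\Big\{-\int\Big(1-\cos\frac z{(\hat V_j^\circ)^{1/2}}\Big)\nu_j(dz)\Big\}\le e^{-1/2}+o(1),
$$

because $|z|/(\hat V_j^\circ)^{1/2}=O(n^{-\varepsilon/4})$. Hoeffding's inequality then bounds the conditional probability of $\mathcal A$ by $\exp\{-|I|(\varepsilon-o(1))^2/2\}\le n^{-\varepsilon^3/2+o(1)}$. A union bound over $(l,I)$ completes the proof. ∎

**Proof of Theorem 4.1(ii).** Take $l$ with $b^4\le N_l<\rho^\alpha b^4$, and take $I=J$. For $j\in I$, Theorem 3.1(i) gives

$$
\hat V_j=N_jV_\star\{1+O_\prec(b^{-2})\},\qquad \hat S_j=N_jS_\star+O_\prec(N_jb^{-2}).
$$

Hence $T_j-T_j^\star\prec b^{-1}$. The number of vertices of degree at least $\rho^l/2$ is $\prec b^4\le n^{\gamma/50}$, while $\rho^{l/30}\ge n^{\gamma/31}$. Also $|I|\sim\log b/(\alpha\log\rho)$.

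For small $\varepsilon$, the pair $(l,I)$ is therefore admissible outside an event of polynomially small probability. Choose $\varepsilon$ so small that also $e^{-\tau^2/(2V_\star)}>e^{-1/2}+3\varepsilon$, and apply Theorem 3.1(ii). ∎

**Proof of Theorem 4.2.** Parts (i) and (ii) follow from Theorem 4.1 and the results of Sections 3.2 and 3.3.

For (iii), the formulas of Section A.2 show that $\tau^2$ and $V_\star$ are continuous in $(g,h)$ in the uniform norm when the supports stay in fixed compact sets. One countable family of designs therefore contains an underdispersed member for every $(a,M)$. Enumerate the tests given by these designs and rational $\varepsilon$. At size $n$, reject if any of the first $k_n$ tests rejects. By Theorem 4.1(i), we can let $k_n\to\infty$ slowly enough that the total size tends to zero. Every $(a,M)$ is eventually covered. Restricting to degree designs gives the last claim. ∎

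### A.5 Proof of Theorem 4.3

Realize $\mathbb Q_n$ by merging parallel edges in a multigraph with Poisson multiplicities of mean $\kappa/n$. Order its vertices by $U$, and put

$$
u_i=nU_{(i)},\qquad y_t=\gamma u_t^{-\chi},\qquad K_i=u_i^\gamma+\sum_{t>i}y_t .
$$

The multiplicity $e_{ti}$ of the edge $t\to i$ has mean $Y_iu_i^{-\gamma}y_t$. Consider a multigraph with out-degrees $M_t$ and in-degrees $D_i^-$. After integrating out the $Y_i$, its probability given $u=(u_i)$ is

$$
Q_u=\frac{\prod_i(a)_{D_i^-}K_i^{-a-D_i^-}u_i^{a\gamma}\ \prod_{t\ge2}y_t^{M_t}}{\prod_{t>i}e_{ti}!}.
$$

By (1), its PA probability is

$$
P=\frac{\prod_i(a)_{D_i^-}}{\prod_{t>i}e_{ti}!}\ \prod_{t\ge2}\frac{e^{-\mu}\mu^{M_t}}{(L_t)_{M_t}} .
$$

Hence

$$
\log\frac P{Q_u}=-\mu(n-1)+\sum_{t\ge2}\big\{M_t\log(su_t^\chi)-\log(L_t)_{M_t}\big\}+\sum_i\big\{(a+D_i^-)\log K_i-a\gamma\log u_i\big\}.
$$

Take expectations with the graph drawn from $P$, independently of $u$. Because $\mu\chi=a\gamma$, the terms $\mathbb E\log u_t$ cancel, except for $\mathbb E\log u_1=O(1)$.

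For $p\in\{\gamma,-\chi\}$ we have $\mathbb Eu_i^p=(1+O(1/n))\Gamma(i+p)/\Gamma(i)$, uniformly in $i$. Moreover

$$
\gamma\,\frac{\Gamma(t-\chi)}{\Gamma(t)}=\frac{\Gamma(t+\gamma)}{\Gamma(t)}-\frac{\Gamma(t-1+\gamma)}{\Gamma(t-1)}.
$$

The sum defining $\mathbb EK_i$ therefore telescopes, and $\mathbb EK_i\le(1+O(1/n))n^\gamma$. Jensen's inequality and $\sum_i\mathbb E(a+D_i^-)\le sn$ give

$$
\sum_i\mathbb E(a+D_i^-)\log K_i\le\mu n\log n+O(1).
$$

Next, $L_t\ge a(t-1)$ has mean $st+O(1)$ and variance $O(t)$, and it is independent of $M_t$. A second-order expansion of the logarithm gives

$$
\mathbb E\log(L_t)_{M_t}\ge\mu\,\mathbb E\log L_t\ge\mu\log(st)-O(1/t).
$$

By Stirling's formula, all terms of order $n\log n$ and $n$ cancel, leaving

$$
\mathbb E\,\mathrm{KL}(P\|Q_u)=O(\log n).\tag{10}
$$

Convexity and data processing give $\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)=O(\log n)$. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6). With Theorem 4.2, this proves the bounds on $\mathcal R_n$.

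Under $Q_u$, the $n$ columns $(e_{ti})_{t>i}$ are independent. Marton's inequality (Marton 1986) provides a coupling of $P$ and $Q_u$ in which the expected number of differing columns is at most $\sqrt{n\,\mathrm{KL}(P\|Q_u)/2}$. By (10), its average over $u$ is $O(\sqrt{n\log n})$.

In the latent model, the in-degree of a uniform vertex is uniformly integrable. Indeed, its mean given the vertex's type is at most the integrable variable $YU^{-\gamma}$, and its conditional second moment is bounded when $Y$ and $1/U$ are bounded. The differing columns thus contain $o(n)$ edges of the latent model in expectation. Both multigraphs have $\mu(n-1)$ edges in expectation, so the same holds for PA.

Finally, $\kappa$ is integrable, positive and almost everywhere continuous. Hence $\mathbb Q_n$ converges locally in probability to the associated multi-type Poisson branching process (van der Hofstad 2024, Chap. 3). In a locally convergent sequence, only $o(n)$ vertices lie within a fixed distance of a set of $o(n)$ vertices. Changing $o(n)$ edges therefore preserves the local limit. ∎

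## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis* 11, 581–598.

Barabási, A.-L. and R. Albert (1999). Emergence of scaling in random networks. *Science* 286, 509–512.

Berger, N., C. Borgs, J. T. Chayes, and A. Saberi (2014). Asymptotic behavior and distributional limits of preferential attachment graphs. *Annals of Probability* 42, 1–40.

Bloem-Reddy, B. and P. Orbanz (2017). Preferential attachment and vertex arrival times. arXiv:1710.02159.

Boguñá, M. and R. Pastor-Satorras (2003). Class of correlated random networks with hidden variables. *Physical Review E* 68, 036112.

Bollobás, B., S. Janson, and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31, 3–122.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

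Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. *Annals of Probability* 8, 745–764.

Feller, W. (1943). On a general class of "contagious" distributions. *Annals of Mathematical Statistics* 14, 389–400.

Garavaglia, A., R. S. Hazra, R. van der Hofstad, and R. Ray (2022). Universality of the local limit of preferential attachment models. arXiv:2212.05551.

Hui, Q. and T. Wang (2026). Hub neighbor-degree diagnostics for sparse random graphs. arXiv:2607.26624.

Krapivsky, P. L. and S. Redner (2002). Finiteness and fluctuations in growing networks. arXiv:cond-mat/0207107.

Krioukov, D. and M. Ostilli (2013). Duality between equilibrium and growing networks. arXiv:1302.3530.

Magner, A. and W. Szpankowski (2019). Toward universal testing of dynamic network models. arXiv:1904.03348.

Mandel, L. (1979). Sub-Poissonian photon statistics in resonance fluorescence. *Optics Letters* 4, 205–207.

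Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32, 445–446.

Ouadah, S., S. Robin, and P. Latouche (2020). Degree-based goodness-of-fit tests for heterogeneous random graph models: independent and exchangeable cases. *Scandinavian Journal of Statistics* 47, 156–181.

Peköz, E., A. Röllin, and N. Ross (2017). Joint degree distributions of preferential attachment random graphs. *Advances in Applied Probability* 49, 368–387.

Pittel, B. (2018). On Bollobás–Riordan random pairing model of preferential attachment graph. arXiv:1811.10764.

Price, D. J. de Solla (1976). A general theory of bibliometric and other cumulative advantage processes. *Journal of the American Society for Information Science* 27, 292–306.

Resnick, S. I. and G. Samorodnitsky (2016). Asymptotic normality of degree counts in a preferential attachment model. *Advances in Applied Probability* 48(A), 283–299.

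Sénizergues, D. (2021). Geometry of weighted recursive and affine preferential attachment trees. *Electronic Journal of Probability* 26. arXiv:1904.07115.

Torquato, S. and F. H. Stillinger (2003). Local density fluctuations, hyperuniformity, and order metrics. *Physical Review E* 68, 041113.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Hofstad, R. (2024). *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press.
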